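\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\algo}{\textsf{FedSwitch}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\nn}[1]{\lVert #1\rVert_{\rm rms}}

\begin{document}

\title{The Collaborative Phase of \algo:\\ A Sharp Optimality Gap for Federated Averaging\\ With Local Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \algo, base stations train a shared model by federated averaging with local momentum, and then fine-tune the last global model. For strongly convex losses with condition number $\kappa$, Piana, Rini, and Tomasin bound the optimality gap of this model by a multiple of $\kappa/e$ after $e$ rounds. We determine the worst-case gap up to constant factors, jointly in the noise, heterogeneity, condition number, momentum, initial error, and numbers of clients, local steps, and rounds. The result holds for harmonically decaying learning rates with a small enough initial value, and it needs no bound on the gradients. Using the last model costs a factor $\log\kappa$ in the noise term and in the noise-induced client drift. It costs nothing in the heterogeneity term, which decays as $1/e^2$. We also compute the exact leading constant. Its minimum over all learning-rate sequences fixed without knowledge of the final round is $(1/8+o(1))\ln\kappa$ for large $\kappa$.
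\end{abstract}

\section{Introduction}
Personalized federated learning often starts with a collaborative phase whose final model initializes local fine-tuning. An example is \algo\ \cite{piana}, in which $K$ base stations (BSs) learn to classify the region of a transmitter from channel measurements. Each round consists of $E$ local momentum steps and one averaging step. The phase ends at a round that is not known in advance, so the relevant object is the \emph{last} global model under a learning rate that does not depend on the horizon.

For $L$-smooth, $\mu$-strongly convex losses with $\kappa=L/\mu$, Theorem~1 of \cite{piana} bounds the expected optimality gap at round $e$ by
\begin{equation}\label{eq:old}
\frac{\kappa}{\gamma+e-1}\Big(\frac{2B}{\mu}+\frac{\mu\gamma D^2}{2}\Big),\qquad
B=\frac{\sigma^2}{K}+6L\Gamma+\big(8(E-1)+1-\beta^2\big)G^2 .
\end{equation}
Here $\sigma^2$ stands for the mini-batch variance, $\Gamma$ is the non-i.i.d.\ factor, and $\beta$ is the momentum coefficient. Further, $D$ is the initial distance, $\gamma$ is the offset of the learning rate, and $G^2$ bounds the second moment of the gradients.

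We replace \eqref{eq:old} by a two-sided estimate. For example, let $E,K,\kappa\ge2$ and use the rate $2/(\mu(t+\gamma))$ at step $t$, with $\gamma$ large enough. Once $eE\ge\gamma$, the worst-case gap equals, up to absolute constants,
\begin{equation}\label{eq:intro}
\frac{\sigma^2\ln\kappa}{\mu KEe}
+\frac{\kappa\sigma^2\ln\kappa}{\mu\big(E+\frac{\beta}{1-\beta}\big)e^2}
+\frac{\kappa^2\Gamma}{e^2}
+\mu D^2\Big(\frac{\gamma}{Ee}\Big)^4 .
\end{equation}

\smallskip\noindent\textbf{Relevant Literature:}
Three lines of work are closest to ours. Below, $T=eE$.

\noindent\emph{Federated Averaging.}
The bound \eqref{eq:old} adapts \cite{li}, which builds on \cite{stich}. Bounded gradients were dispensed with in \cite{khaled,koloskova}. Without momentum, and with a step size tuned to the horizon, the polynomial terms in \cite{koloskova} are, up to logarithms,
\[
\frac{\sigma^2}{\mu KT}+\frac{\kappa E\sigma^2}{\mu T^2}+\frac{\kappa E^2\zeta^2}{\mu T^2},
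\]
where $\zeta^2\le2L\Gamma$ is the mean squared local gradient at the optimum. This bounds the gap of an \emph{average} of the iterates, and also $\mu$ times the squared distance of the last iterate to the optimum. Passing from the distance to the gap multiplies every term by $\kappa$. In \eqref{eq:intro} the three factors are $\ln\kappa$, $\ln\kappa$, and $1$. Lower bounds for constant step sizes appear in \cite{scaffold,woodworth,glasgow,patel}. Client momentum is analyzed for nonconvex losses in \cite{yu,cheng}.

\noindent\emph{Last Iterates on One Machine.}
For Lipschitz strongly convex losses, the last iterate of stochastic gradient descent (SGD) with harmonic steps has error of order $\ln T/T$ \cite{shamir,harvey}. The logarithm can be removed when the horizon is known \cite{jain}; see \cite{kornowski,optimal} for recent work on Lipschitz losses with an unknown horizon. For smooth strongly convex losses and an unknown horizon, \cite{liu} obtains the noise term $O(\sigma^2\ln T/(\mu T))$.

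\noindent\emph{Exact Worst Cases.}
The exact rate of deterministic gradient descent was studied in \cite{drori,taylor} and settled for constant steps in \cite{kim}. Grimmer and Shen \cite{grimmer} found the exact worst case of single-machine SGD on smooth convex losses, and \cite{condat} treats proximal SGD. The envelope potential (see also \cite{davis}) and the separable Huber instances of these last two papers are the closest precursors of our Lemmas~\ref{lem:step} and~\ref{lem:huber}. Our setting also requires handling gradients of different losses taken at different points. For this we use variants of the auxiliary sequence for momentum \cite{ghadimi,yu} and of the surrogate-loss view of local updates \cite{charles}. The drift lower bounds use the known mechanisms of asymmetric curvature \cite{woodworth,glasgow} and mismatched quadratics \cite{scaffold}.

\smallskip\noindent\textbf{Contributions:}
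\begin{itemize}[leftmargin=*]
\item Sec.~\ref{sec:analysis}, Th.~\ref{th:gap} -- \textbf{Sharp optimality gap.} We prove finite-time upper and lower bounds for the last global model that match in every term, uniformly in $\beta\in[0,1)$.
\item Sec.~\ref{sec:analysis}, Th.~\ref{th:const}(a) -- \textbf{Exact leading constant.} We compute the limit of $T$ times the worst-case gap for harmonic learning rates, including the one of \cite{piana}. It does not depend on $E$, $\Gamma$, or the momentum.
\item Sec.~\ref{sec:analysis}, Th.~\ref{th:const}(b) -- \textbf{Best horizon-free learning rate.} We show that no positive sequence has a smaller leading constant than the best harmonic one.
\end{itemize}

\smallskip\noindent\emph{Notation:}
A bar denotes the average over $k\in[K]=\{1,\dots,K\}$. We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the learning-rate parameter $c$ in \eqref{eq:harm}, and $x\asymp y$ if $x\lesssim y\lesssim x$. We set $x_-=\max\{-x,0\}$ and $0^0=1$.

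\section{Problem Setting:\\ Collaborative Training With Local Momentum}
BS $k$ has a loss $F_k$, and $F=\frac1K\sum_kF_k$ has minimizer $\w^\star$. All BSs start from the same model $\w^0$, with buffers $\m_k^{-1}=\bm0$. At step $t\ge0$,
\begin{equation}\label{eq:alg}
\bm g_k^t=\nabla F_k(\w_k^t)+\bm\xi_k^t,\qquad
\m_k^t=\beta\m_k^{t-1}+(1-\beta)\bm g_k^t,\qquad
\w_k^{t+1}=\w_k^t-\eta_t\m_k^t,
\end{equation}
where $\beta\in[0,1)$ and $\eta_t>0$ are deterministic. When $E$ divides $t+1$, each $\w_k^{t+1}$ is replaced by $\bar\w^{t+1}$. As in the analysis of \cite{piana}, the BSs have equal weights and the buffers are neither averaged nor reset. The global model at round $e$ is $\bar\w^T$, with $T=eE$.

We mainly consider the harmonic learning rates
\begin{equation}\label{eq:harm}
\eta_t=\frac{c}{\mu n_t},\qquad n_t=t+\gamma .
\end{equation}
The choice in \cite{li} is $c=2$, and that in \cite{piana} is $c=2/\beta$, both with $\gamma=\max\{8\kappa,E\}$. Throughout,
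\[
q=1-\frac1\kappa,\qquad \Lambda=1+\ln\kappa,\qquad \tau=\frac{\beta}{1-\beta},\qquad J=E+\tau,\qquad V=\frac{(E-1)^2}{J}.
\]

\section{Performance Analysis}\label{sec:analysis}
Th.~\ref{th:gap} determines the order of the gap in finite time. Th.~\ref{th:const} determines its leading constant and optimizes it over the learning rate.

\smallskip\noindent\textbf{Assumptions:}
We use the model of \cite{li,piana} without the bound on the second moment.
\begin{enumerate}[leftmargin=*]
\item \emph{Smoothness:} Each $\nabla F_k$ is $L$-Lipschitz.
\item \emph{Strong Convexity:} Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.
\item \emph{Bounded Variance:} Given the past, $\bm\xi_1^t,\dots,\bm\xi_K^t$ are independent and centered. Their conditional second moments are at most $\sigma_k^2$, where $\frac1K\sum_k\sigma_k^2\le\sigma^2$.
\end{enumerate}
The \emph{worst-case gap} $\G_T$ is the supremum of $\EE F(\bar\w^T)-F(\w^\star)$ over all instances, in any dimension, that satisfy these assumptions and
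\[
\|\w^0-\w^\star\|\le D,\qquad F(\w^\star)-\frac1K\sum_k\min F_k\le\Gamma .
\]

\smallskip\noindent\textbf{On the Size of the Optimality Gap:}
For a horizon $T$, define weights backwards from $H_T=0$, $P_T=1$ by
\begin{equation}\label{eq:HP}
H_t=\beta H_{t+1}+(1-\beta)\eta_tP_{t+1},\qquad P_t=P_{t+1}-\mu H_t .
\end{equation}
On a quadratic of curvature $\mu$, $H_t$ is the weight with which a gradient error at step $t$ enters the final model. The main term of the gap is
\begin{equation}\label{eq:U}
U_T=\frac{\mu\sigma^2}{2K}\sum_{t=0}^{T-1}\frac{H_t^2}{1-qP_{t+1}^2}.
\end{equation}

\begin{thm}[Sharp collaborative-phase optimality gap]\label{th:gap}
For every $c>1$ there are $C_0,C_1$, depending only on $c$, such that the following holds. Use \eqref{eq:harm} with $\gamma\ge C_0\kappa J\Lambda$. Then, at every round $e\ge1$,
\begin{equation}\label{eq:sandwich}
U_T\le\G_T\le\big(\sqrt{U_T}+C_1\sqrt{R_T}\big)^2,
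\end{equation}
where
\begin{equation}\label{eq:R}
R_T=L\eta_T^2\Big[\Lambda\Big(V+\frac JK\Big)\sigma^2+(E-1)^2L\Gamma\Big]+\frac{\mu D^2(\gamma/n_T)^{2c}}{1/\kappa+T/n_T}.
\end{equation}
If moreover $K\ge2$, $\kappa\ge2$, and $T\ge\gamma$, then
\begin{equation}\label{eq:order}
\G_T\asymp\frac{\Lambda\sigma^2}{\mu KT}+\frac{\kappa\Lambda V\sigma^2}{\mu T^2}+\frac{\kappa^2(E-1)^2\Gamma}{T^2}+\mu D^2\Big(\frac\gamma T\Big)^{2c}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Apps.~\ref{app:weights}--\ref{app:lower}.
\end{IEEEproof}

In \eqref{eq:old}, heterogeneity and local steps contribute at order $1/e$, through terms that do not decrease with $K$. By \eqref{eq:order}, they contribute only at order $1/e^2$. Momentum reduces the noise-induced drift once its memory $\tau$ exceeds a round. It does not change the order of the heterogeneity term.

The estimate also gives a necessary and sufficient condition for linear speedup in $K$. In the range of \eqref{eq:order}, and apart from the initial error, the first term dominates exactly when
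\[
T\gtrsim\kappa K\Big(V+\frac{(E-1)^2L\Gamma}{\Lambda\sigma^2}\Big).
\]

\smallskip\noindent\textbf{On the Choice of the Learning Rate:}
We next ask whether another schedule can remove the factor $\Lambda$. For $c>1/2$, let
\begin{equation}\label{eq:C}
\mathcal C(c,\kappa)=\frac{c^2}{2}\int_0^1\frac{v^{2c-2}}{1-qv^{2c}}\,dv=\frac{c^2}{2}\sum_{j\ge1}\frac{q^{j-1}}{2cj-1},
\qquad \mathcal C^\star(\kappa)=\inf_{c>1/2}\mathcal C(c,\kappa).
\end{equation}

\begin{thm}[Exact constant and best horizon-free schedule]\label{th:const}
Fix any $K,E\ge1$, $\beta\in[0,1)$, and $L,\mu,\sigma,\Gamma,D$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For \eqref{eq:harm} with any $c>1/2$ and any $\gamma>0$,
\[
\lim_{e\to\infty}T\G_T=\mathcal C(c,\kappa)\frac{\sigma^2}{\mu K}.
\]
\item For every positive sequence $(\eta_t)_{t\ge0}$,
\[
\limsup_{e\to\infty}T\G_T\ge\mathcal C^\star(\kappa)\frac{\sigma^2}{\mu K},
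\]
with equality for a harmonic schedule.
\end{enumerate}
As $\kappa\to\infty$, $\mathcal C(c,\kappa)=\frac c4\ln\kappa+O(1)$ for fixed $c$, and $\mathcal C^\star(\kappa)=\frac18\ln\kappa+O(\sqrt{\ln\kappa})$.
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:const}.
\end{IEEEproof}

Part (a) applies to the schedules of \cite{li,piana} as they stand. For instance,
$\mathcal C(2,\kappa)=q^{-3/4}(\operatorname{artanh}q^{1/4}-\arctan q^{1/4})$.
At $\kappa=1000$ this is about $3.7$, while the corresponding coefficient in \cite{li} is $2\kappa=2000$.

\begin{rem}[What the results cover]
The theorems concern strongly convex losses at deterministic rounds. They do not cover neural networks or the random switching time of \algo. We do not determine the finite-time order for offsets $\gamma$ below the threshold of Th.~\ref{th:gap}.

Assumptions 1 and 2 are imposed on the $F_k$, as in \cite{li}. If they are imposed on every sample loss, the upper bounds still apply. We do not claim the noise lower bounds for that smaller class, because our instances change the direction of the noise over time. For $D>0$ and $\kappa>1$, this direction can be made a function of the query point alone. Indeed, add a noiseless coordinate with loss $\lambda x^2/2$, started at $D$. Its value at step $t$ is a polynomial of degree $t$ in $\lambda$, so it identifies $t$ for all but countably many $\lambda\in[\mu,L]$.
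\end{rem}

\section{Conclusions}
We determined the worst-case gap of the last global model in the collaborative phase of \algo, in order and in its leading constant. The factor $\kappa$ in the leading term of \eqref{eq:old} becomes $\ln\kappa$, and no horizon-free learning rate or constant momentum removes this logarithm. Heterogeneity enters only at second order and carries no logarithm. A bound at the random switching time remains open.

\begin{thebibliography}{99}
\bibitem{piana} M. Piana, S. Rini, and S. Tomasin, ``FedSwitch: Federated region classification from wireless channel measurements,'' arXiv:2610.03523.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
\bibitem{khaled} A. Khaled, K. Mishchenko, and P. Richt\'arik, ``Tighter theory for local SGD on identical and heterogeneous data,'' in \emph{AISTATS}, 2020.
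\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{scaffold} S. P. Karimireddy \emph{et al.}, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.
\bibitem{woodworth} B. Woodworth \emph{et al.}, ``Is local SGD better than minibatch SGD?'' in \emph{ICML}, 2020.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
\bibitem{patel} K. K. Patel \emph{et al.}, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731.
\bibitem{yu} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' in \emph{ICML}, 2019.
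\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan, ``Momentum benefits non-IID federated learning simply and provably,'' arXiv:2306.16504.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{ICML}, 2013.
\bibitem{harvey} N. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{COLT}, 2019.
\bibitem{jain} P. Jain, D. Nagaraj, and P. Netrapalli, ``Making the last iterate of SGD information theoretically optimal,'' in \emph{COLT}, 2019.
\bibitem{kornowski} G. Kornowski and O. Shamir, ``Gradient descent's last iterate is often (slightly) suboptimal,'' arXiv:2604.13870.
\bibitem{optimal} ``Optimal last-iterate rates for strongly convex stochastic gradient descent,'' arXiv:2612.41420.
\bibitem{liu} Z. Liu and Z. Zhou, ``Revisiting the last-iterate convergence of stochastic gradient methods,'' arXiv:2312.08531.
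\bibitem{drori} Y. Drori and M. Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol. 145, 2014.
\bibitem{taylor} A. Taylor, J. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{kim} J. Kim, ``A proof of the exact convergence rate of gradient descent,'' arXiv:2412.04427.
\bibitem{grimmer} B. Grimmer and Q. Shen, ``Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization,'' arXiv:2610.42048.
\bibitem{condat} L. Condat and P. Richt\'arik, ``Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent,'' arXiv:2611.32428.
\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
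\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{ECC}, 2015.
\bibitem{charles} Z. Charles and J. Kone\v{c}n\'y, ``Convergence and accuracy trade-offs in federated learning and meta-learning,'' in \emph{AISTATS}, 2021.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{th:gap}: The Weights}\label{app:weights}
In all proofs we take $\w^\star=\bm0$ and write $\nn{\bm a_k}^2=\frac1K\sum_k\EE\|\bm a_k\|^2$. Implied constants do not depend on $C_0$ once $C_0$ is large enough.

Put $\bm Z^t=P_t\bar\w^t-\tau H_t\bar\m^{t-1}$. Averaging does not change $\bar\w^{t+1}$, and $\eta_tP_{t+1}+\tau H_{t+1}=H_t/(1-\beta)$. Hence $\bm Z^{t+1}=P_{t+1}\bar\w^t-H_t\bar\m^t/(1-\beta)$, which gives
\begin{equation}\label{eq:Z}
\bm Z^{t+1}=\bm Z^t-H_t(\bar{\bm g}^t-\mu\bar\w^t),\qquad \bm Z^T=\bar\w^T,\qquad \mu\sum_{j=t}^{T-1}H_j=1-P_t .
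\end{equation}
These identities and the next lemma are algebraic. They hold for any integer horizon, any positive rates, and any positive number in place of $\mu$.

\begin{lemma}\label{lem:pos}
Suppose $\mu\eta_t\le(1-\beta)/4$ for $t_0\le t<T$, and let $\hat\eta_t=\max_{t\le j<T}\eta_j$. For these $t$ we have $0<P_t<P_{t+1}$, and $h_t=H_t/P_{t+1}$ satisfies $h_t\le2\hat\eta_t$ and
\[
0\le h_t-(1-\beta)\sum_{j=t}^{T-1}\beta^{j-t}\eta_j\le8\tau\mu\hat\eta_t^2 .
\]
\end{lemma}
\begin{IEEEproof}
With $h_T=0$, recursion \eqref{eq:HP} reads
\begin{equation}\label{eq:h}
P_t=(1-\mu h_t)P_{t+1},\qquad h_t=(1-\beta)\eta_t+\frac{\beta h_{t+1}}{1-\mu h_{t+1}} .
\end{equation}
If $0\le h_{t+1}\le2\hat\eta_t$, then $1-\mu h_{t+1}\ge(1+\beta)/2$. Thus $0<h_t\le\hat\eta_t(1-\beta+\frac{4\beta}{1+\beta})\le2\hat\eta_t$, and backward induction gives the first claims. The last term of \eqref{eq:h} exceeds $\beta h_{t+1}$ by an amount in $[0,8\beta\mu\hat\eta_t^2]$. Unrolling gives the last claim.
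\end{IEEEproof}

\begin{lemma}\label{lem:harm}
Use \eqref{eq:harm} with $c>1/2$ and $\gamma\ge C_0\kappa J\Lambda$. Let $\alpha_t=1/\kappa+(T-t)/n_T$. Then, with constants depending only on $c$,
\[
P_t=\Big(\frac{n_t}{n_T}\Big)^c\Big(1+O\Big(\frac J{n_t}\Big)\Big),\qquad
H_t=\eta_t\Big(\frac{n_t}{n_T}\Big)^c\Big(1+O\Big(\beta^{T-t}+\frac J{n_t}\Big)\Big),\qquad
1-qP_t^2\asymp\alpha_t .
\]
\end{lemma}
\begin{IEEEproof}
Since $J\ge1/(1-\beta)$, Lemma~\ref{lem:pos} applies with $t_0=0$. Together with $0\le\eta_t-\eta_j\le\eta_t(j-t)/n_t$ for $j\ge t$, it gives $|h_t/\eta_t-1|\lesssim\beta^{T-t}+\tau/n_t$. Therefore
\[
-\ln P_t=-\sum_{j=t}^{T-1}\ln(1-\mu h_j)=c\ln(n_T/n_t)+O(J/n_t),
\]
which proves the first two estimates. For the third, $1-qP_t^2$ lies between $\max\{1/\kappa,1-P_t^2\}$ and $1/\kappa+1-P_t^2$. It remains to use $1-v^{2c}\asymp1-v$ on $[0,1]$ and $J/n_t\le1/(C_0\kappa)$.
\end{IEEEproof}

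\section{Proof of Theorem \ref{th:gap}: Upper Bound}\label{app:upper}
For later use we allow any $c>1/2$, a random common initial model, and random initial buffers. Put $\bm d_k=\nabla F_k(\bm0)$ and $\zeta=\nn{\bm d_k}$. Then $\bar{\bm d}=\bm0$, and smoothness gives $\zeta^2\le2L\Gamma$. Let $D_1>0$ satisfy
\[
D_1^2\ge\nn{\w^0}^2+\eta_0^2\big(\tau^2\nn{\bar\m^{-1}}^2+(E-1)^2\nn{\m_k^{-1}-\bm d_k}^2\big).
\]
Take $a=2$ if $c>1$, and $a=c+1/2$ otherwise, so that $1<a<2c$ and $a\le2$. With $\vartheta_t=\eta_0^{2-a}\eta_t^a\ge\eta_t^2$ and $\alpha'_t=1/\kappa+t/n_t$, define
\[
Q_t=L\vartheta_t\Big[\Lambda\Big(V+\frac JK\Big)\sigma^2+(E-1)^2\zeta^2\Big],\qquad
I_t=\frac{\mu D_1^2}{\alpha'_t}\Big(\frac\gamma{n_t}\Big)^{2c},\qquad
B_t=\frac{\Lambda\eta_t\sigma^2}{K}+Q_t+I_t .
\]
Writing $\mathcal E_t=\EE F(\bar\w^t)-F(\bm0)$, we shall prove
\begin{equation}\label{eq:goal}
\sqrt{\mathcal E_T}\le\sqrt{U_T}+C\sqrt{Q_T+I_T},\qquad U_T\lesssim\Lambda\eta_T\sigma^2/K .
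\end{equation}
For $c>1$ and zero buffers, let $D_1^2$ decrease to $D^2+\eta_0^2(E-1)^2\zeta^2$. The second summand contributes at most $L\eta_T^2(E-1)^2\zeta^2$ to $I_T$, so $Q_T+I_T\lesssim R_T$. Since $L\eta_TJ\le1$, the upper bounds in \eqref{eq:sandwich} and \eqref{eq:order} follow from \eqref{eq:goal}.

\subsubsection*{1. An Envelope Inequality for Displaced Gradients}
For an $L$-smooth, $\mu$-strongly convex $f$, consider the Moreau envelopes
\[
\M_r(\x)=\min_{\bm u}\Big\{f(\bm u)-\min f+\frac{\|\x-\bm u\|^2}{2r}\Big\},\qquad \M_0=f-\min f,\qquad \Psi(r)=\frac1{2(r+1/L)}.
\]
We use the following standard facts. The function $\M_r(\x)$ is jointly continuous, and is continuously differentiable for $r>0$. If $\bm u$ is the minimizer and $\bm p=\nabla f(\bm u)$, then $\x=\bm u+r\bm p$, $\nabla\M_r(\x)=\bm p$, and $\partial_r\M_r(\x)=-\|\bm p\|^2/2$. Finally, $\M_r\ge0$ is $2\Psi(r)$-smooth, so $\sqrt{\M_r}$ is $\sqrt{\Psi(r)}$-Lipschitz.

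\begin{lemma}\label{lem:step}
Let $f=\EE_\iota f_\iota$ be a finite mixture of $L$-smooth, $\mu$-strongly convex functions. Let $0<h\le1/(3L)$, $r\ge0$, and $1+\mu r'=(1+\mu r)/(1-\mu h)^2$. For arbitrary points $\y$ and $\x_\iota$, put
\[
\bm g=\mu\y+\EE_\iota[\nabla f_\iota(\x_\iota)-\mu\x_\iota],\qquad \Delta=\EE_\iota\|\x_\iota-\y\|^2 .
\]
Then
\begin{align}
\M_r(\y-h\bm g)&\le\M_{r'}(\y)+\frac{Lh\Delta}{2(h+r)},\label{eq:step1}\\
\sqrt{\M_r(\y-h\bm g)}&\le\sqrt{\M_{r'}(\y)}+Lh\sqrt{\Psi(r)\Delta}.\label{eq:step2}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $\theta\in[0,h]$, define $\rho=\rho(\theta)$ by $1+\mu\rho=(1+\mu r')(1-\mu\theta)^2$. Then $\rho(0)=r'$, $\rho(h)=r$, and $d\rho/d\theta=-2(1+\mu\rho)/(1-\mu\theta)\le-2$. In particular, $\theta+\rho\ge h+r$. For $\theta<h$, let $\bm u,\bm p$ be as above for $\M_\rho(\y-\theta\bm g)$. Then
\[
\frac d{d\theta}\M_\rho(\y-\theta\bm g)=-\frac{\langle\bm p,\bm v\rangle}{1-\mu\theta},\qquad \bm v=(1-\mu\theta)\bm g-(1+\mu\rho)\bm p .
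\]
From $\y-\bm u=\theta\bm g+\rho\bm p$ we get
\[
\y-\bm u=\frac{\theta\bm v+(\theta+\rho)\bm p}{1-\mu\theta},\qquad
\bm v=\bm g-\bm p-\mu(\y-\bm u)=\EE_\iota\bm v_\iota,
\]
where $\bm v_\iota=\nabla f_\iota(\x_\iota)-\nabla f_\iota(\bm u)-\mu(\x_\iota-\bm u)$. The function $f_\iota-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, so $\langle\bm v_\iota,\x_\iota-\bm u\rangle\ge\|\bm v_\iota\|^2/L$. Young's and Jensen's inequalities give
\[
\langle\bm v,\y-\bm u\rangle\ge\frac{\|\bm v\|^2}{2L}-\frac{L\Delta}2 .
\]
Since $\theta/(1-\mu\theta)\le1/(2L)$, we obtain $(\theta+\rho)\langle\bm v,\bm p\rangle/(1-\mu\theta)\ge-L\Delta/2$. The derivative is therefore at most $L\Delta/(2(h+r))$, and integration proves \eqref{eq:step1}.

For \eqref{eq:step2}, apply \eqref{eq:step1} with all $\x_\iota=\y$. Then use $\|\bm g-\nabla f(\y)\|\le L\sqrt\Delta$ and the Lipschitz property of $\sqrt{\M_r}$.
\end{IEEEproof}

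\subsubsection*{2. A Surrogate Loss}
Near the optimum, BS $k$ moves by about $-i\eta_T\bm d_k$ in the first $i$ steps of a late round. We absorb this motion into the loss, which is what keeps $\Lambda$ out of the heterogeneity term. From now on, $\M_r$ is the envelope of
\[
f(\x)=\frac1{KE}\sum_{k\in[K]}\sum_{i=0}^{E-1}F_k(\x-i\eta_T\bm d_k).
\]
Let $\Phi_k(\x)=F_k(\x)-F_k(\bm0)-\langle\bm d_k,\x\rangle$. It is nonnegative and $L$-smooth, so $\sqrt{\Phi_k}$ is $\sqrt{L/2}$-Lipschitz. As $\bar{\bm d}=\bm0$, we have $F-F(\bm0)=\bar\Phi$. Likewise, $f$ differs by a constant from the average $\tilde\Phi(\x)$ of $\Phi_k(\x-i\eta_T\bm d_k)$ over $k$ and $i$. Minkowski's inequality gives $|\tilde\Phi^{1/2}-\bar\Phi^{1/2}|\le\sqrt{Q_T/2}$. In particular, $0\le\min\tilde\Phi\le\tilde\Phi(\bm0)\le Q_T/2$. Hence
\begin{equation}\label{eq:sur}
\sqrt{F(\x)-F(\bm0)}\le\sqrt{\M_0(\x)}+\sqrt{2Q_T},\qquad
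\sqrt{\M_r(\x)}\le\sqrt{\Psi(r)}\,\|\x\|+\sqrt{Q_T/2}.
\end{equation}

\subsubsection*{3. One Round as One Step}
The index $s$ ranges over $\{0,E,\dots,T-E\}$, and $s'=s+E$. Put $\z^t=\bm Z^t/P_t$ and $r_t=(P_t^{-2}-1)/\mu$. Then $r_T=0$ and $\Psi(r_t)=\mu P_t^2/(2(1-qP_t^2))$. Define
\[
\hat h_s=\frac1{P_{s'}}\sum_{t=s}^{s'-1}H_t\le2E\eta_s\le\frac1{3L},\qquad
\y^s=\z^s-\frac1{P_s}\sum_{t=s}^{s'-1}H_t\bar{\bm\xi}^t .
\]
The noise in $\y^s$ is centered given the history before step $s$. By smoothness of the envelope and $P_s\le P_{t+1}$,
\begin{equation}\label{eq:noise}
\EE\M_{r_s}(\y^s)\le\EE\M_{r_s}(\z^s)+\frac{\mu\sigma^2}{2K}\sum_{t=s}^{s'-1}\frac{H_t^2}{1-qP_{t+1}^2}.
\end{equation}

Next take an auxiliary random triple $\iota=(k,i,i')$, independent of the algorithm. Here $k$ is uniform on $[K]$ and independent of $(i,i')$. The index $i\in\{0,\dots,E-1\}$ has probabilities proportional to $H_{s+i}$, the index $i'$ is uniform on the same set, and the two are maximally coupled. Lemma~\ref{lem:harm} and $J/n_s\le1/\kappa$ give
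\begin{equation}\label{eq:couple}
\Pr(i\ne i')\lesssim\beta^{T-s'}+1/\kappa .
\end{equation}
Set $f_\iota=F_k(\cdot-i'\eta_T\bm d_k)$ and $\x_\iota=\w_k^{s+i}+i'\eta_T\bm d_k$, so that $\EE_\iota f_\iota=f$. Using $P_s=(1-\mu\hat h_s)P_{s'}$ and $\bar{\bm d}=\bm0$, identity \eqref{eq:Z} becomes
\[
\z^{s'}=\y^s-\hat h_s\big(\mu\y^s+\EE_\iota[\nabla f_\iota(\x_\iota)-\mu\x_\iota]\big).
\]
Thus Lemma~\ref{lem:step} applies on every sample path, with $r=r_{s'}$ and $r'=r_s$. Let
\[
\Delta_s=\EE\,\EE_\iota\|\x_\iota-\y^s\|^2,\qquad \mathcal R=L\sum_s\hat h_s\Psi(r_{s'})\Delta_s .
\]

In the rounds with $r_{s'}\ge1/L$ we use \eqref{eq:step1}, whose expected error is at most $2L\hat h_s\Psi(r_{s'})\Delta_s$. The other rounds come last, and their steps $\hat h_s$ sum to at most $1/(3L)+1/(2L)$, because $r_s-r_{s'}\ge2\hat h_s$. There we use \eqref{eq:step2} and Minkowski's inequality. By Cauchy--Schwarz, these errors sum to at most $\sqrt{\mathcal R}$. Combining with \eqref{eq:noise},
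\[
\sqrt{\EE\M_0(\bar\w^T)}\le\sqrt{\EE\M_{r_0}(\z^0)+U_T+2\mathcal R}+\sqrt{\mathcal R}.
\]
We have $\nn{\z^0}\lesssim D_1$, and $\Psi(r_0)D_1^2\lesssim I_T$ by Lemma~\ref{lem:harm}. So \eqref{eq:sur} yields
\begin{equation}\label{eq:master}
\sqrt{\mathcal E_T}\le\sqrt{U_T}+C\sqrt{Q_T+I_T+\mathcal R}.
\end{equation}

\subsubsection*{4. The Displacements}
We argue by induction on the rounds. Assume $\mathcal E_s\le Y^2B_s$ for all $s<T$, where $Y\ge1$ will be chosen below. This holds at $s=0$, because $I_0=LD_1^2$. Let
\[
X=\max_{t<T}\frac{\nn{\nabla F_k(\w_k^t)-\bm d_k}}{\sqrt{LB_t}}<\infty .
\]
Each nonzero summand of $B_t$ is nonincreasing, with logarithmic derivative at least $-(2c+\kappa)/\gamma\ge-1/(4J)$. Also $\beta\le\ee^{-(1-\beta)}$ and $1/J\le1-\beta$. Consequently,
\begin{equation}\label{eq:slow}
(1-\beta)\sum_{j\le t}\beta^{t-j}\sqrt{B_j}\lesssim\sqrt{B_t},\qquad B_t\asymp B_{t+E},\qquad \beta^tLD_1^2\le I_t .
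\end{equation}

Unrolling the buffers gives
\[
\m_k^t=\bm d_k+\beta^{t+1}(\m_k^{-1}-\bm d_k)+(1-\beta)\sum_{j\le t}\beta^{t-j}\big[\nabla F_k(\w_k^j)-\bm d_k+\bm\xi_k^j\big].
\]
For $s\le t<s'$ we have $\w_k^t-\bar\w^s=-\sum_{j=s}^{t-1}\eta_j\m_k^j$. In this sum, each noise vector has a weight of size at most $\eta_s\min\{1,(1-\beta)(E-1)\}\le2\eta_s(E-1)/J$. The sizes total at most $\eta_s(E-1)$, so their squares total at most $2\eta_s^2V$. Likewise, the noise in $\tau\bar\m^{s-1}$ has second moment at most $\tau^2(1-\beta)\sigma^2/K\le\tau\sigma^2/K$. Using \eqref{eq:slow} and $H_t/P_s\lesssim\eta_s$, we obtain
\begin{align}
\Big\lVert\w_k^t-\bar\w^s+\sum_{j=s}^{t-1}\eta_j\bm d_k\Big\rVert_{\rm rms}&\lesssim\beta^sD_1+\eta_sJX\sqrt{LB_s}+\eta_s\sigma\sqrt V,\label{eq:o1}\\
\nn{\y^s-\bar\w^s}&\lesssim\beta^sD_1+\eta_sJX\sqrt{LB_s}+\eta_s\sigma\sqrt{J/K}.\label{eq:o2}
\end{align}

Put $\varepsilon=\Lambda L\eta_0J\le c/C_0$. Since $\|\nabla\Phi_k\|^2\le2L\Phi_k$,
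\[
\nn{\nabla F_k(\w_k^t)-\bm d_k}\le\sqrt{2L\mathcal E_s}+L\nn{\w_k^t-\bar\w^s}.
\]
By \eqref{eq:slow} and \eqref{eq:o1}, this gives $X\lesssim Y+1+\varepsilon X$. Hence $X\lesssim Y$ when $C_0$ is large.

For $t=s+i$, the vector $\x_\iota-\y^s$ is the vector in \eqref{eq:o1}, minus the one in \eqref{eq:o2}, plus $(i'\eta_T-\sum_{j=s}^{t-1}\eta_j)\bm d_k$. The last coefficient is always at most $(E-1)\eta_s$ in size. When $i=i'$, it is at most $(E-1)\eta_s(T-s)/n_T$. With \eqref{eq:couple} and \eqref{eq:slow},
\begin{equation}\label{eq:Delta}
L\Delta_s\lesssim\beta^sI_s+(L\eta_sJ)^2Y^2B_s+Q_s\Big(\frac1\Lambda+\alpha_s+\beta^{T-s'}\Big).
\end{equation}

\subsubsection*{5. Summation}
By Lemma~\ref{lem:harm} and $E/n_T\le1/\kappa$,
\[
\hat h_s\Psi(r_{s'})\lesssim\omega_s:=\frac{E}{n_s\alpha_s}\Big(\frac{n_s}{n_T}\Big)^{2c}.
\]
For $p\in\{1,a\}$, comparison with integrals gives
\begin{equation}\label{eq:sums}
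\sum_s\omega_s\alpha_s\Big(\frac{n_T}{n_s}\Big)^p\lesssim1,\qquad
\sum_s\omega_s\Big(\frac{n_T}{n_s}\Big)^p\lesssim\Lambda,\qquad
\sum_s\frac E{n_s}\Big(\frac1{\alpha_s}+\frac1{\alpha'_s}\Big)\Big(\frac\gamma{n_s}\Big)^2\lesssim\Lambda .
\end{equation}
The first estimate uses $p<2c$. For the terms with $1/\alpha_s$, split the sum at $n_s=n_T/2$. Below this point $\alpha_s\ge1/2$, and above it the sum is $\lesssim\int_0^1(1/\kappa+u)^{-1}du\le\Lambda$. For the term with $1/\alpha'_s$, use $d\alpha'_t/dt=\gamma/n_t^2$. The second estimate with $p=1$, together with Lemma~\ref{lem:harm}, proves the bound on $U_T$ in \eqref{eq:goal}.

We need two more facts. First, both $\sum_s\beta^s$ and $\sum_s\beta^{T-s'}$ are at most $1/(1-\beta^E)\le J/E$. Second, $\alpha_s+\alpha'_s\ge\alpha'_T$, so
\[
\omega_sI_s\le I_T\frac E{n_s}\Big(\frac1{\alpha_s}+\frac1{\alpha'_s}\Big)\le\frac{2\kappa E}\gamma I_T .
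\]

We now sum the three terms of \eqref{eq:Delta} against $\omega_s$. The first gives at most $(2\kappa J/\gamma)I_T\lesssim I_T$. For the third, $Q_s=Q_T(n_T/n_s)^a$ and $\omega_sQ_s\le(\kappa E/\gamma)Q_T$, so it gives $O(Q_T)$ by \eqref{eq:sums} and the first fact. For the second,
\[
(L\eta_sJ)^2B_s\le\frac\varepsilon\Lambda\Big(2Q_s+\Big(\frac\gamma{n_s}\Big)^2I_s\Big),
\]
so it gives $O(\varepsilon Y^2(Q_T+I_T))$ by \eqref{eq:sums} and the second fact. Altogether,
\[
\mathcal R\lesssim(1+\varepsilon Y^2)(Q_T+I_T).
\]
Now \eqref{eq:master} gives $\mathcal E_T\le C'(1+\varepsilon Y^2)B_T$, with $C'\ge1$ depending only on $c$. Choose $Y^2=2C'$, and then $C_0$ so large that $\varepsilon Y^2\le1$. The induction closes, and \eqref{eq:master} becomes \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:gap}: Lower Bounds}\label{app:lower}
For $b\ge0$, let $\varphi_b(x)=\mu x^2/2+\psi_b(x)$, where $\psi_b(0)=0$ and $\psi_b'(x)=\min\{(L-\mu)x,b\}$. Both $\varphi_b(x)$ and $\varphi_b(|x|)$ are $L$-smooth and $\mu$-strongly convex, with minimum $0$ at the origin.

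\begin{lemma}\label{lem:huber}
Let $A\ge0$, $P\in[0,1]$, and $b=\mu qAP/(1-qP^2)$. If $x\ge A-b(1-P)/\mu$, then
\[
\varphi_b(x)\ge\frac{\mu A^2}{2(1-qP^2)}.
\]
\end{lemma}
\begin{IEEEproof}
The case $q=0$ is immediate. Otherwise, the threshold equals $x_0=A(1-qP)/(1-qP^2)$. It is at least $x_1=b/(L-\mu)=AP(1-q)/(1-qP^2)$. Hence
\[
\varphi_b(x)\ge\frac{\mu x_0^2}2+b\Big(x_0-\frac{x_1}2\Big)
=\frac{\mu A^2\big[(1-qP)^2+2qP(1-qP)-q(1-q)P^2\big]}{2(1-qP^2)^2},
\]
and the bracket equals $1-qP^2$.
\end{IEEEproof}

\subsubsection*{1. The Main Term}
Use one coordinate for each pair $(t,k)$ with $t<T$. All BSs share a separable loss with summands $\varphi_b(|x|)$, where $b$ depends on the coordinate, and start at $\bm0$. The noise $\bm\xi_k^t$ is $\pm\sigma$ in coordinate $(t,k)$ and zero elsewhere, with independent fair signs. This coordinate is zero at every BS up to time $t$. By \eqref{eq:Z} and $H_j\ge0$, its value in $\bar\w^T$ has modulus at least $H_t\sigma/K-b(1-P_{t+1})/\mu$. Choose $b$ by Lemma~\ref{lem:huber}, with $A=H_t\sigma/K$ and $P=P_{t+1}$. Summing over $(t,k)$ gives $\G_T\ge U_T$, which completes \eqref{eq:sandwich}.

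Keeping only the coordinates with $t\ge t_0$ shows that, for any schedule to which Lemma~\ref{lem:pos} applies,
\begin{equation}\label{eq:tail}
\G_T\ge\frac{\mu\sigma^2}{2K}\sum_{t=t_0}^{T-1}\frac{H_t^2}{1-qP_{t+1}^2}.
\end{equation}

From now on $K,\kappa\ge2$ and $T\ge\gamma$, so that $T\asymp n_T$. It suffices to bound $\G_T$ below by each term of \eqref{eq:order} separately. Let $W=E\lfloor1/(16L\eta_TE)\rfloor$. For large $C_0$ we have $1/32\le L\eta_TW\le1/16$, and $W/J$ exceeds any prescribed constant. Consider the windows
\[
\mathcal W_j=\{t:\ T-(j+1)W\le t<T-jW\},\qquad 1\le j\le\lceil\kappa\rceil .
\]
They consist of whole rounds and lie in $[T-n_T/8,T)$. On this interval, $t\ge W$ and $\eta_T\le\eta_t\le2\eta_T$. As $\beta^W\le\ee^{-W/J}$, Lemma~\ref{lem:harm} gives
\begin{equation}\label{eq:win}
H_t\asymp\eta_T,\qquad 1-qP_{t+1}^2\le1-qP_t^2\lesssim j/\kappa\qquad(t\in\mathcal W_j).
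\end{equation}
Thus $U_T\gtrsim(\sigma^2/K)\sum_jLW\eta_T^2/j\gtrsim\Lambda\eta_T\sigma^2/K$, which is the first term.

\subsubsection*{2. The Noise-Induced Drift}
Use one coordinate for each window, with the asymmetric loss $\varphi_b(x)$ at all BSs and initial value $0$. In coordinate $j$, the noise is $\pm\sigma$ with independent fair signs during $\mathcal W_j$, and zero otherwise. Fix $j$, let $s=\min\mathcal W_j$, and let $x_k^t$ be this coordinate at BS $k$. Let $\tilde x_k^t$ be the trajectory with the same noise and with the loss replaced by zero. Put $N=\sum_{t\in\mathcal W_j}\nn{\tilde x_k^t}$, which does not depend on $b$.

We first bound $N$ from below. Let $\ell=\lceil1/(1-\beta)\rceil$. Consider $t=t'+i$ in a round of the window that starts at $t'\ge s+\ell$. The deviation of $\tilde x_k^t$ from its average over $k$ is $-\sum_la_l(\xi_k^l-\bar\xi^l)$, with $a_l\ge0$ and
\[
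\sum_{l=t'-\ell}^{t-1}a_l\ge i\eta_T(1-\beta^\ell)\ge\frac{i\eta_T}2 .
\]
This sum has $i+\ell\le2J$ terms. By Cauchy--Schwarz, $\nn{\tilde x_k^t}^2\ge(1-1/K)\sigma^2i^2\eta_T^2/(8J)$. At least half of the rounds of the window qualify, so
\begin{equation}\label{eq:N}
N\gtrsim W\eta_T\sigma\sqrt V .
\end{equation}

Next we compare the two trajectories. Averaging does not increase $\nn{\cdot}$, each gradient enters the later steps with total weight at most $2\eta_T$, and $|\varphi_b'(x)|\le L|x|$. Therefore
\[
\nn{x_k^t-\tilde x_k^t}\le2L\eta_T\sum_{l=s}^{t-1}\nn{x_k^l}.
\]
Summing over the window and using $2L\eta_TW\le1/8$ gives $\sum_{t\in\mathcal W_j}\nn{x_k^t-\tilde x_k^t}\le N/7$.

Each $\tilde x_k^t$ is a weighted sum $S$ of independent signs, whose law does not depend on $k$. Symmetry, H\"older's inequality, and $\EE S^4\le3(\EE S^2)^2$ give $\EE S_-\ge(\EE S^2)^{1/2}/(2\sqrt3)$. Hence, for every $b\ge0$,
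\[
\sum_{t\in\mathcal W_j}\frac1K\sum_k\EE(x_k^t)_-\ge\Big(\frac1{2\sqrt3}-\frac17\Big)N\ge\frac N8 .
\]
Since $-\psi_b'(x)\ge(L-\mu)x_--b$, taking expectations in \eqref{eq:Z} yields
\[
\EE\bar x^T\ge A-\frac{b(1-P_s)}\mu,\qquad A=\frac{(L-\mu)N}8\min_{t\in\mathcal W_j}H_t\gtrsim\eta_T\sigma\sqrt V,
\]
by \eqref{eq:win}, \eqref{eq:N}, and $L-\mu\ge L/2$. Choose $b$ by Lemma~\ref{lem:huber} with $P=P_s$. Jensen's inequality and \eqref{eq:win} give $\EE\varphi_b(\bar x^T)\gtrsim L\eta_T^2V\sigma^2/j$. Summing over $j$ gives $\G_T\gtrsim\Lambda L\eta_T^2V\sigma^2$, which is the second term.

\subsubsection*{3. The Heterogeneity Term}
Give $\lfloor K/2\rfloor$ BSs the label $\nu_k=1$ and as many the label $\nu_k=-1$. If $K$ is odd, the remaining BS has $\nu_k=0$. With $g=\sqrt{L\Gamma}$, take the scalar losses
\[
F_k(x)=\frac{(3+\nu_k)L}8x^2+\nu_kgx,
\]
with no noise and initial value $0$. The curvatures lie in $[L/2,L]\subset[\mu,L]$. Moreover, $F(x)=3Lx^2/8$, and the non-i.i.d.\ factor is at most $g^2/L=\Gamma$.

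Let $H'_t,P'_t$ be the weights \eqref{eq:HP} with $3L/4$ in place of $\mu$. Lemma~\ref{lem:pos} applies to them, because $L\eta_0J\le c/C_0$. If $t'$ denotes the start of the round containing $t$, then \eqref{eq:Z} gives
\[
\bar x^T=\frac L4\sum_{t<T}H'_t\chi_t,\qquad
\chi_t=-\frac1K\sum_k\nu_kx_k^t=\sum_{l=t'}^{t-1}\frac{\eta_l}K\sum_k\nu_km_k^l .
\]
Here $H'_t\ge0$ and $\frac L4\sum_tH'_t\le\frac13$. The same representation holds at every integer horizon.

We claim that $|x_k^t|\le g/(3L)$ for all $t$. If this holds before time $t$, then the earlier gradients and buffers are at most $4g/3$ in size. So $|\chi_l|\le\frac43E\eta_0g$ for $l<t$, and
\[
|x_k^t|\le|\bar x^t|+\tfrac83E\eta_0g\le4E\eta_0g\le g/(3L).
\]
This proves the claim. At least two thirds of the labels are nonzero, so $\frac1K\sum_k\nu_kF_k'(x_k^t)\ge g/3$. Hence
\[
\chi_t\ge\tfrac13g\,\eta_T(t-t')(1-\beta^{t'+1})\ge0 .
\]
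On $\mathcal W_1$ we have $\beta^{t'+1}\le1/2$. There, Lemma~\ref{lem:pos} also gives $P'_{t+1}\ge1-8L\eta_TW\ge1/2$ and $H'_t\ge(1-\beta^W)\eta_TP'_{t+1}\ge\eta_T/4$. Summing over $\mathcal W_1$ gives $\bar x^T\gtrsim\eta_T(E-1)g$. Thus $\G_T\gtrsim L^2\eta_T^2(E-1)^2\Gamma$, which is the third term.

\subsubsection*{4. The Initial Error}
Take $F_k(x)=\mu x^2/2$, no noise, and initial value $D$. Then $\bar x^T=P_0D$ by \eqref{eq:Z}, and Lemma~\ref{lem:harm} gives the fourth term. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:const}}\label{app:const}
In Steps 1 and 2, constants may depend on all the fixed parameters.

\subsubsection*{1. Harmonic Schedules}
Fix a multiple $t_0$ of $E$ with $\gamma+t_0\ge C_0\kappa J\Lambda$. Since $\|\nabla F_k(\w)\|\le\|\bm d_k\|+L\|\w\|$, the models and buffers at time $t_0$ have second moments bounded uniformly over all instances. Apply \eqref{eq:goal} from time $t_0$. Its remainder is $O(T^{-a})=o(1/T)$, and its main term is the right side of \eqref{eq:tail}. So it suffices to find the limit of $T$ times that side, which is
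\[
\frac{\sigma^2}{2\mu K}\cdot\frac T{n_T}\cdot\frac1{n_T}\sum_{t=t_0}^{T-1}\frac{(\mu n_TH_t)^2}{1-qP_{t+1}^2}.
\]
Put $v=n_t/n_T$. By Lemma~\ref{lem:harm}, the summand is $O(v^{2c-2})$, which is integrable on $(0,1)$. It also converges to $c^2v^{2c-2}/(1-qv^{2c})$ uniformly on compact subsets of $(0,1)$. The Riemann sums therefore converge to $2\,\mathcal C(c,\kappa)$, which proves (a).

\subsubsection*{2. Arbitrary Schedules}
We may assume that $\sigma>0$ and that $M=(2\mu K/\sigma^2)\limsup_eT\G_T$ is finite. By \eqref{eq:Z}, the loss $\mu x^2/2$ with independent $\pm\sigma$ noise gives $\G_T\ge\frac{\mu\sigma^2}{2K}\sum_tH_t^2$ for any schedule. Thus $\max_t|H_t|\to0$ as $e\to\infty$. For $T-E\le t<T$, it follows that $P_{t+1}\to1$ and $(1-\beta)\eta_tP_{t+1}=H_t-\beta H_{t+1}\to0$. Hence $\eta_t\to0$, and Lemma~\ref{lem:pos} applies from some fixed $t_0$.

Let $\epsilon_t=\sup_{j\ge t}\eta_j$. Summing the second identity in \eqref{eq:h} and then using the first gives, for large $t$ and uniformly in $T$,
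\begin{equation}\label{eq:flow}
-\ln P_t=(1+O(\epsilon_t))\,\mu\sum_{j=t}^{T-1}\eta_j+O(\epsilon_t).
\end{equation}
If $\sum_j\eta_j$ were finite, then $H_t\ge(1-\beta)\eta_tP_{t+1}$ would stay away from zero for a fixed large $t$. So $\sum_j\eta_j=\infty$.

Fix $\delta>0$. Let $T_j$ be the first multiple of $E$ with $\mu\sum_{t<T_j}\eta_t\ge j\delta$. Let $x_j=\ln(T_{j+1}/T_j)$, which is positive for large $j$. For the horizon $T_j$ and fixed $i$, \eqref{eq:flow} gives $P_{T_{j-i}}\to\ee^{-i\delta}$ as $j\to\infty$. The sum of $\mu H_t$ over the block $T_{j-i}\le t<T_{j-i+1}$ thus tends to $\ee^{-i\delta}(\ee^\delta-1)>\delta\ee^{-i\delta}$.

Put $\phi(u)=1/(\ee^{2u}-q)$. On each block of \eqref{eq:tail}, use $P_{t+1}\ge P_{T_{j-i}}$ and Cauchy--Schwarz. For each fixed $n\ge2$ and all large $j$, this gives
\begin{equation}\label{eq:block}
\frac{2\mu K}{\sigma^2}T_j\G_{T_j}\ge\sum_{i=1}^n\frac{\delta^2\phi(i\delta)\,T_j}{T_{j-i+1}-T_{j-i}}
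=\sum_{i=1}^n\delta^2\phi(i\delta)\frac{\exp(x_{j-i+1}+\dots+x_{j-1})}{1-\ee^{-x_{j-i}}}.
\end{equation}
The terms $i=1$ and $i=2$ show that the $x_j$ eventually lie in a compact subset of $(0,\infty)$. Their Ces\`aro means therefore converge along a subsequence to a limit, which we write as $\delta/c$ with $c\in(0,\infty)$.

Use $1-\ee^{-x}\le x$ in \eqref{eq:block}. Each function $\exp(x_{j-i+1}+\dots+x_{j-1})/x_{j-i}$ is jointly convex, since its logarithm is. Average over $j$, apply Jensen's inequality along the subsequence, and then let $n\to\infty$. We obtain
\[
M\ge c\delta\sum_{i\ge1}\phi(i\delta)\ee^{(i-1)\delta/c}
\ge c\int_0^\infty\phi(u+2\delta)\ee^{u/c}\,du
\ge\ee^{-4\kappa\delta}\,c\int_0^\infty\phi(u)\ee^{u/c}\,du .
\]
The second inequality uses that $\phi$ decreases, and the third uses $|(\ln\phi)'|\le2\kappa$. Finiteness of $M$ forces $c>1/2$. The substitution $v=\ee^{-u/c}$ then shows that the last expression is $2\ee^{-4\kappa\delta}\mathcal C(c,\kappa)\ge2\ee^{-4\kappa\delta}\mathcal C^\star(\kappa)$. Letting $\delta\to0$ proves the inequality in (b).

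The function $\mathcal C(\cdot,\kappa)$ is continuous and at least $c^2/(4c-2)$, so its infimum is attained. By (a), a minimizing $c$ gives equality.

\subsubsection*{3. Large Condition Numbers}
Use $\frac1{2cj-1}=\frac1{2cj}+\frac1{2cj(2cj-1)}$ in \eqref{eq:C}, together with $\sum_{j\ge1}q^j/j=\ln\kappa$ and $2cj-1\ge(2c-1)j$. For $\kappa>1$, this gives
\[
0\le\mathcal C(c,\kappa)-\frac{c\ln\kappa}{4q}\le\frac{\pi^2c}{24(2c-1)} .
\]
This proves the expansion for fixed $c$ and the bound $\mathcal C^\star(\kappa)\ge\frac18\ln\kappa$. Taking $c=\frac12+(\ln\kappa)^{-1/2}$ gives $\mathcal C^\star(\kappa)\le\frac18\ln\kappa+O(\sqrt{\ln\kappa})$. \hfill$\blacksquare$

\end{document}
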